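# A Sharp Sweep Threshold for Deep Thermodynamic Models with Weak, Delocalized Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

A thermodynamic AI model is a chain of Ising blocks. Each block has its output couplings scaled by a small parameter $\delta$, is Gibbs-sampled for $G$ sweeps, and passes one bit per output spin to the next block. We determine how many sweeps such a model needs in order to be deep. Suppose that the weight matrices have bounded operator norm, that the blocks have gain $\kappa$, and that the weights leaving any single input bit have small Euclidean norm. Then, as $\delta\to0$ and uniformly in the width, there is a sharp threshold at

$$G_c=\frac{\pi}{2\delta^2\kappa^2}.$$

Below it, every model forgets its $n$-bit input within $O(\log n)$ blocks, whatever its biases and one-bit readout rules. Above it, models of the same class evaluate layered Boolean circuits of any depth with logarithmic redundancy. These results concern the exact red-black sampler, including its feedback. Without the condition on single bits, the threshold still has order $\delta^{-2}$, but the constant fails: some blocks have a strictly contractive mean response and yet keep a bit for exponentially many blocks. Finally, for blocks with only a skip coupling, Metropolis updates reduce the sufficient sweep count to about $1/(\delta\kappa)$.

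## 1 Introduction

Thermodynamic hardware aims to save energy by tolerating noise in each local operation. In a deep model, the noise of one stage becomes the input of the next. Whether the approach scales therefore depends on how much sampling each stage needs for a computation to survive all the stages.

Moore et al. [1] recently trained deep image classifiers for Ising hardware. Building on the correspondence theorem of [2], they divide a network into shallow blocks, Gibbs-sample each block, and pass on the signs of the time-averaged output spins. Their theory predicts that the sampling error of one block is governed by $\delta\sqrt G$. It treats the spins as independent and linearizes the sampler. The passage from one block to the whole model is left to experiment, where accuracy rises abruptly with the sweep count.

An error rate for one block does not settle the scaling question. A deep model may correct its errors by redundancy, or store information in correlations between spins. A better readout than the sign of the average may also exist. A true limit on sweep cost has to account for all these possibilities, at arbitrarily large width. We prove such a limit and show that it is attained.

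### 1.1 Main Contributions

Our main result is a threshold theorem (Section 3). It concerns blocks with bounded operator norms, small $\delta$, and small *leverage*, meaning that no single input bit moves the fields very far. If $G$ is a fixed fraction of $G_c$, the output distribution of every such model becomes independent of its input exponentially fast in the depth. If $G$ exceeds $G_c$ by any fixed factor, reliable computation is possible at every depth. In particular, averaging and taking the sign has the best threshold among all one-bit readouts. Below the threshold we also find the greatest usable depth, which is asymptotically $\log n/\log(G_c/G)$.

The impossibility half rests on two inequalities for an entire run of the sampler (Section 4). The first says that the outputs of a block satisfy the variance inequality of independent spins, up to a factor $1+O(\delta^2)$. The second bounds how much a block can amplify the discrete gradient of any observable. Neither depends on the width, the graph, or the biases, and neither assumes that the sampler has reached equilibrium.

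The value $G_c$ is what a mean-field calculation suggests, but that calculation is wrong in general. We construct blocks of large leverage that retain information below $G_c$ (Section 5). We also show that the $\delta^{-2}$ cost depends on the Gibbs update, and can be avoided without changing the Boltzmann distribution (Section 6).

### 1.2 Relation to Previous Work

Reliable computation by replication and majority voting is due to von Neumann [3], and our construction above the threshold follows his scheme. Evans and Schulman proved noise limits for circuits [4] and exact thresholds for formulas of odd fan-in [5]. Makur, Mossel and Polyanskiy found the threshold for majority processing on random layered graphs [6]. The number $\pi/2$ already occurs in the large fan-in limit of those majority thresholds. The impossibility proofs use a bound on fan-in and independent faults, and a thermodynamic block has neither.

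For noisy neural networks with unrestricted weights, forgetting was proved by Maass and Sontag [7], and information contraction by Zhou, Zhuang, Mattina and Whatmough [8]. Their rates degenerate as the width grows. Mean-field theories of signal propagation [9] give rates independent of the width, but concern random weights.

In spin systems, Dobrushin-type conditions [10] use the absolute values of the couplings and lose their cancellations. The authors of [1] found such a condition too weak for their blocks. Conditions on the signed operator norm are available for reversible Glauber dynamics [11, 12]. A chain of different blocks has no common Gibbs measure to which those results could be applied.

Our proof uses several established ideas. The block inequality is a gradient commutation bound in the style of Bakry and Émery [13]. The martingale expansion is the discrete Clark formula [14]. The readout lemma is a relative of the $2/\pi$ theorem of Khot, Kindler, Mossel and O'Donnell [15], here with arbitrary biases and influences.

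## 2 Architecture

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a vector $\theta$, let $\nu[\theta]$ be the law of independent $\pm1$ spins with means $\tanh\theta_i$. Let $x^{(j)}$ be $x$ with coordinate $j$ flipped. The discrete gradient $\nabla f$ has coordinates

$$\partial_jf(x)=\tfrac12x_j\big(f(x)-f(x^{(j)})\big),$$

and $\partial_jf$ does not depend on $x_j$.

### 2.1 The Thermodynamic Block

We use the block of [1], with its affine maps folded into the weights. It consists of matrices $K_1,K_2,K_3$ of any compatible sizes, biases $b_1,b_2$, and a parameter $\delta\in(0,1]$. In feed-forward mode it maps a binary input $x$ to the sign of

$$K_2\tanh(K_1x+b_1)+K_3x+b_2. \tag{1}$$

### 2.2 Gibbs Sampling and Readout

In thermodynamic mode the input is pinned. For $t=1,\dots,G$, the hidden and output spins are updated by

$$h^t\sim\nu\big[K_1x+b_1+\delta K_2^\top s^{t-1}\big],\qquad s^t\sim\nu\big[\delta(K_2h^t+K_3x+b_2)\big]. \tag{2}$$

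The initial state $s^0$ has any product law that does not depend on $x$, such as the uniform law. The block exports

$$y_i=\rho_i(s_i^1,\dots,s_i^G),$$

where each *readout* $\rho_i:\{\pm1\}^G\to\{\pm1\}$ is arbitrary. This covers majority with or without burn-in, weighted averages, and saturating counters. We write $Pf(x)=\mathbb E[f(y)\mid x]$.

A *chain* is a sequence of $B$ blocks, each using fresh randomness and receiving the output of the previous one. The first block has $n$ inputs, and all other widths are unrestricted. The *signal* $\Delta$ of a chain is the largest total variation distance between the laws of its final output on two inputs. With any encoder and decoder, a classifier built on the chain beats the best constant prediction by at most $\Delta$.

### 2.3 Gain and Leverage

A block is *$M$-bounded* if $\|K_1\|,\|K_2\|,\|K_3\|\le M$. Its *gain* is

$$\kappa=\|K_1\|\|K_2\|+\|K_3\|,$$

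the usual Lipschitz bound for (1). Its *leverage* $\chi$ is the largest Euclidean norm of a column of $K_1$ or $K_3$, so $\chi\le M$.

Small leverage allows dense weights with extensive cancellation. For example, take a normalized $N\times N$ Hadamard matrix and form its tensor product with the averaging matrix on $R$ coordinates. The result has norm $1$ and columns of norm $R^{-1/2}$, while its entrywise absolute value has norm $\sqrt N$.

## 3 Results

Put $G_c=\pi/(2\delta^2\kappa^2)$, and let $G_\alpha$ be an odd integer nearest to $\alpha G_c$.

In a *layered circuit*, each gate is a NAND of two wires of the preceding layer or a copy of one, and each wire is read at most twice. Its size counts inputs and gates. Every Boolean circuit can be put in this form with a polynomial increase in size.

**Theorem 1 (Sweep threshold).** Fix $M\ge1$, numbers $k_1,k_2,k_3\in[0,M]$ with $\kappa=k_1k_2+k_3>0$, and $\alpha>0$. There are $\delta_0,\chi_0,c,C>0$, depending only on these parameters, such that the following hold for $\delta\le\delta_0$.

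(a) Let $\alpha<1$. Every chain of $M$-bounded blocks with gain at most $\kappa$, leverage at most $\chi_0$, and $G\le\alpha G_c$ satisfies

$$\Delta\le C\sqrt n\,\Big(\frac{1+\sqrt\alpha}{2}\Big)^{B}.$$

(b) Let $\alpha>1$ and $G=G_\alpha$. Take a layered circuit of size $S$ and depth $L\ge1$, a number $\eta\in(0,\frac12]$, and any integer $R\ge C\log(SG/\eta)$. Some chain of at most $CL$ blocks computes the circuit with error probability at most $\eta$ on every input. Its blocks have $\|K_i\|\le k_i$, leverage at most $M/\sqrt R$, majority readouts, and $R$ spins per wire in each layer. The encoder repeats each bit $R$ times, and the decoder takes signs of averages.

(c) With no condition on leverage, every chain of $M$-bounded blocks with $G\le c/\delta^2$ satisfies $\Delta\le C\sqrt n\,2^{-B}$.

The leverage in (b) can be made arbitrarily small, so (a) and (b) concern the same class of blocks. Parts (a) and (c) follow from an inequality for one block.

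**Theorem 2 (Block inequality).** For every $M\ge1$ there are $\delta_0,C>0$ such that every $M$-bounded block with $\delta\le\delta_0$ satisfies, for all real functions $f$ and inputs $x$,

$$\operatorname{Var}(f(y)\mid x)\le(1+C\delta^2)\,P|\nabla f|^2(x). \tag{3}$$

If also $\delta^2G\le M$, then

$$|\nabla Pf(x)|^2\le C\delta^2G\,\operatorname{Var}(f(y)\mid x), \tag{4}$$

$$|\nabla Pf(x)|^2\le\gamma^2\,P|\nabla f|^2(x),\qquad \gamma=\delta\sqrt G\Big(\sqrt{2/\pi}\,\kappa+C\chi+CG^{-1/4}\Big). \tag{5}$$

The next two results show that the rate in (5) is the right one and that the leverage condition is necessary.

**Proposition 3 (Depth below the threshold).** Fix $M\ge1$, $\kappa\in(0,M]$, and $\alpha,\varepsilon\in(0,1)$. Fix sufficiently small $\delta,\chi_0>0$, and let $G=G_\alpha$. Consider chains of $M$-bounded blocks with gain at most $\kappa$ and leverage at most $\chi_0$. As $n\to\infty$,

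$$\sup\Delta\to1\ \text{ if }\ B\le(1-\varepsilon)\frac{\log n}{\log(1/\alpha)},\qquad \sup\Delta\to0\ \text{ if }\ B\ge(1+\varepsilon)\frac{\log n}{\log(1/\alpha)}.$$

**Proposition 4 (Large leverage).** There are $\alpha<1$ and $c>0$ with the following property. For every $\kappa>0$, all sufficiently small $\delta$, and all large $n$, some block of width $n$ has $K_1=K_2=0$, gain $\kappa$, majority readouts and $G=G_\alpha$, and a chain of $B$ copies of it satisfies

$$\Delta\ge1-4Be^{-cn}.$$

The mean response $x\mapsto\mathbb E[y\mid x]$ of this block is a strict Euclidean contraction, even on real inputs.

## 4 Analysis of a Block

We proceed from one layer to one sweep, and then to a full run. Throughout this section, $C$ depends only on $M$ and may change from line to line.

For independent spins $s_i$ with means $m_i$, every function $U$ has the martingale expansion

$$U-\mathbb EU=\sum_i(s_i-m_i)d_i,\qquad d_i=\mathbb E[\partial_iU\mid s_1,\dots,s_{i-1}]. \tag{6}$$

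Consequently,

$$\operatorname{Var}U=\sum_i(1-m_i^2)\mathbb Ed_i^2\le\sum_i(1-m_i^2)\mathbb E(\partial_iU)^2,\qquad \operatorname{Cov}(s_i,U)=(1-m_i^2)\mathbb E\partial_iU. \tag{7}$$

We also use Cauchy–Schwarz one coordinate at a time. For random vectors $Y,Y'$,

$$\sum_j\big(\mathbb E[Y_jY'_j]\big)^2\le\max_j\mathbb EY_j^2\cdot\mathbb E|Y'|^2. \tag{8}$$

### 4.1 One Layer

Flipping different input bits leads to different probability measures. We express all of them through densities with respect to one measure. Inequality (8) then removes the densities and preserves the cancellations in the weight matrix.

**Lemma 5.** Let $W$ have columns of norm at most $a\le M$, and let $\theta(\xi)=W\xi+\theta_0$ for binary $\xi$. Fix $\xi$ and a function $U$. Under $\nu[\theta(\xi)]$, put $\sigma^2=\operatorname{Var}U$ and $w=\operatorname{Cov}(s,U)$, and let $L_j$ be the density of $\nu[\theta(\xi^{(j)})]$. Then

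$$\mathbb EL_j^2\le e^{4a^2},\qquad |w|\le\sigma,\qquad \big|\nabla_\xi\,\nu[\theta(\xi)]U-W^\top w\big|\le Ca\|W\|\sigma.$$

In particular, $|\nabla_\xi\,\nu[\theta(\xi)]U|\le C\|W\|\sigma$.

*Proof.* Write $\theta=\theta(\xi)$, $m_i=\tanh\theta_i$ and $V=-2W\operatorname{diag}(\xi)$. Flipping $\xi_j$ adds column $j$ of $V$ to $\theta$. Direct calculation gives

$$\mathbb EL_j^2=\prod_i\Big(1+\frac{\sinh^2V_{ij}}{\cosh^2(\theta_i+V_{ij})}\Big)\le\prod_i\cosh^2V_{ij}\le e^{4a^2}.$$

Set $u_i=(1-m_i^2)d_i$ and $\tilde u_i=(1-m_i^2)^{1/2}d_i$. By (7), $w=\mathbb Eu$ and $\mathbb E|u|^2\le\mathbb E|\tilde u|^2=\sigma^2$. Thus $|w|\le\sigma$.

We have $|\tanh''|\le\operatorname{sech}$ and $\operatorname{sech}(\theta_i+v)\le e^{|v|}\operatorname{sech}\theta_i$. Taylor's formula therefore gives

$$\tanh(\theta_i+V_{ij})-m_i=(1-m_i^2)V_{ij}+(1-m_i^2)^{1/2}\Gamma_{ij},\qquad|\Gamma_{ij}|\le CV_{ij}^2.$$

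The absolute row sums of $\Gamma$ are at most $C\|W\|^2$, and its absolute column sums are at most $Ca^2$. Schur's test gives $\|\Gamma\|\le Ca\|W\|$.

Take the expectation of (6) under $\nu[\theta(\xi^{(j)})]$. Since $d_i$ is independent of $s_i$ under this measure,

$$\nu[\theta(\xi^{(j)})]U-\nu[\theta]U=(V^\top w)_j+\mathbb E\big[(L_j-1)(V^\top u)_j\big]+\mathbb E\big[L_j(\Gamma^\top\tilde u)_j\big].$$

By (8), each of the last two terms has norm at most $Ca\|W\|\sigma$ as a vector in $j$. Divide coordinate $j$ by $-2\xi_j$. ∎

### 4.2 One Sweep

Let $Q_{x,r}$ be the law of the output state $s$ after one sweep with input $x$ and previous output state $r$. Let $h$ be the hidden state in that sweep.

**Lemma 6.** For a function $U(s)$, put

$$\sigma^2=\mathbb E\operatorname{Var}(U\mid h),\qquad w=\mathbb E\operatorname{Cov}(s,U\mid h),\qquad D=\operatorname{diag}(\operatorname{Var}h_k).$$

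Then:

(a) $\operatorname{Var}\mathbb E[U\mid h]\le C\delta^2\sigma^2$;

(b) $|\nabla_rQ_{x,r}U|\le C\delta^2\sigma$;

(c) $|\nabla_xQ_{x,r}U-\delta(K_3+K_2DK_1)^\top w|\le C\delta(\chi+\delta)\sigma$;

(d) the density of $Q_{x^{(j)},r}$ with respect to $Q_{x,r}$ has second moment at most $1+C\delta^2\chi^2$.

*Proof.* Let $g_x(h)$, $\sigma(h)^2$ and $w(h)$ be the mean of $U$, its variance, and its covariance with $s$, all given $h$. Lemma 5 for the output layer gives $|w(h)|\le\sigma(h)$ and

$$|\nabla_hg_x-\delta K_2^\top w(h)|+|\nabla_xg_x-\delta K_3^\top w(h)|\le C\delta^2\sigma(h). \tag{9}$$

Both gradients thus have norm at most $C\delta\sigma(h)$. Part (a) follows from (7). For (b), apply Lemma 5 to the hidden layer, with $W=\delta K_2^\top$ and observable $g_x$, and use (a).

Flipping $x_j$ changes both the law of $h$ and the function $g_x$. If $L_j$ is the density of the new law of $h$, then

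$$\partial_jQ_{x,r}U=A_j+\mathbb E[L_j\,\partial_{x_j}g_x],\qquad A_j=-\tfrac12x_j\mathbb E[(L_j-1)g_x]. \tag{10}$$

Lemma 5 and (a) give $|A-K_1^\top\operatorname{Cov}(h,g_x)|\le C\chi\delta\sigma$. By (7) and (9), the vector $\operatorname{Cov}(h,g_x)=D\,\mathbb E\nabla_hg_x$ is within $C\delta^2\sigma$ of $\delta DK_2^\top w$.

In the second term of (10), replacing $L_j$ by $1$ costs at most $C\chi\delta\sigma$ in norm, by (8). What remains is within $C\delta^2\sigma$ of $\delta K_3^\top w$. This proves (c).

For (d), apply Lemma 5 with only column $j$ of $K_1$, and then with only column $j$ of $\delta K_3$. This gives $|A_j|\le C\chi\delta\sigma$ and $|\partial_{x_j}g_x|\le C\chi\delta\sigma(h)$. By (10),

$$|Q_{x^{(j)},r}U-Q_{x,r}U|\le C\delta\chi\sqrt{\operatorname{Var}U}$$

for every $U$. Take $U$ to be the density, for which the left side equals $\operatorname{Var}U$. ∎

### 4.3 A Full Run

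Fix $x$ and $f$, and write

$$F=f(y),\qquad X_i=\partial_if(y),\qquad\mathcal E=\mathbb E|X|^2.$$

Let $\mathcal F_t$ be the history through sweep $t$, and let $U_t=\mathbb E[F\mid\mathcal F_t]$. For $t\ge1$, this is a function of $s^1,\dots,s^t$. Define

$$\sigma_t^2=\mathbb E\operatorname{Var}(U_t\mid\mathcal F_{t-1},h^t),\qquad w_t=\mathbb E\big[\operatorname{Cov}(s^t,U_t\mid\mathcal F_{t-1},h^t)\mid\mathcal F_{t-1}\big],$$

and set $\sigma_{G+1}=0$. By Lemma 5, $\mathbb E|w_t|^2\le\sigma_t^2$.

Let $Z_i$ consist of every spin value in the run except $s_i^1,\dots,s_i^G$. Each transition probability in (2) involves at most one of these $G$ values. *They are therefore independent given $Z_i$.* Moreover, $X_i$ is determined by $Z_i$. Put

$$q_{t,i}=\operatorname{Cov}(y_i,s_i^t\mid Z_i),\qquad v_{t,i}=\mathbb E[X_iq_{t,i}].$$

**Lemma 7.** For $\delta\le\delta_0(M)$ and every $G$,

$$\sum_t\sigma_t^2\le\operatorname{Var}F\le(1+C\delta^2)\mathcal E,\qquad\sum_t|\mathbb Ew_t-v_t|^2\le C\delta^2\mathcal E.$$

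*Proof.* **Step 1: Separating the record from the feedback.** The state $s^t$ is both recorded by the readouts and fed into the next sweep. With the earlier history fixed, let $U(s;r)$ be the expected value of $F$ if $s$ is recorded at time $t$ and $r$ is fed back. Thus $U_t(s)=U(s;s)$.

Put $\phi_t(s)=\nabla_rU(s;r)|_{r=s}$. Then $\phi_G=0$, and Lemma 6(b) applied to $U_{t+1}$ gives

$$\mathbb E|\phi_t|^2\le C\delta^4\sigma_{t+1}^2.$$

Let $\psi_{t,i}=\partial_t\rho_i(s_i^1,\dots,s_i^G)$. The derivative of $F$ in the recorded value of $s_i^t$ is $\psi_{t,i}X_i$. Changing first the record and then the feedback gives

$$\partial_iU_t(s)=e_{t,i}(s)+\phi_{t,i}(s^{(i)}),\qquad e_{t,i}=\mathbb E[\psi_{t,i}X_i\mid\mathcal F_t]. \tag{11}$$

Let $m$ be the mean of $s_i^t$ given $h^t$. Let $\omega_{t,i}=(1-s_i^tm)/2$ be the probability that the update assigned to the value it did not choose. Averaging $2\omega_{t,i}$ over $s_i^t$ gives $1-m^2$. Also, the conditional law of $s^t$ weighted by $\omega_{t,i}$ is invariant under flipping coordinate $i$. Under this weight we may therefore replace $\phi_{t,i}(s^{(i)})$ by $\phi_{t,i}(s)$ when taking moments. From (7), (11) and Minkowski's inequality,

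$$\sigma_t\le\Big(\sum_i\mathbb E[2\omega_{t,i}e_{t,i}^2]\Big)^{1/2}+C\delta^2\sigma_{t+1}, \tag{12}$$

$$\Big|\mathbb Ew_t-\big(\mathbb E[2\omega_{t,i}e_{t,i}]\big)_i\Big|\le C\delta^2\sigma_{t+1}. \tag{13}$$

**Step 2: Conditioning on $Z_i$.** We now drop the indices $t,i$ where possible. Let $\omega'$ be the probability, given $Z_i$, of the value opposite to the realized $s_i^t$. Let

$$p=\mathbb E[\psi\mid Z_i,s_i^1,\dots,s_i^t].$$

The conditioning here includes $\mathcal F_t$, so $e=\mathbb E[pX_i\mid\mathcal F_t]$. By conditional independence, $p$ does not depend on $s_i^t$. It is the coefficient $d_t$ in the expansion (6) of $y_i$ given $Z_i$. Thus (7) yields

$$\mathbb E[2\omega'pX_i]=v_{t,i},\qquad\sum_{t,i}\mathbb E[2\omega'p^2X_i^2]=\sum_i\mathbb E\big[X_i^2\operatorname{Var}(y_i\mid Z_i)\big]\le\mathcal E. \tag{14}$$

It remains to compare $\omega$ with $\omega'$. Let $L$ be the ratio of the probability of $h^{t+1}$ with $s_i^t$ flipped to its actual probability given $s^t$. For $t=G$, let $L=1$. Bayes' rule gives

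$$\omega'=\frac{\omega L}{1-\omega+\omega L},\qquad\frac{\omega}{\omega'}=\omega+\frac{1-\omega}{L}.$$

Lemma 5, with the two hidden laws interchanged, gives $\mathbb E[1/L\mid\mathcal F_t]\le e^{4\delta^2M^2}$. Also $\mathbb E[L\mid\mathcal F_t]=1$ and $\omega'$ is concave in $L$, so $\mathbb E[\omega'\mid\mathcal F_t]\le\omega$. Hence

$$\mathbb E\Big[\frac{\omega}{\omega'}\,\Big|\,\mathcal F_t\Big]\le1+C\delta^2,\qquad \mathbb E\Big[\frac{(\omega-\omega')^2}{\omega'}\Big]=\mathbb E\Big[\frac{\omega^2}{\omega'}-2\omega+\omega'\Big]\le C\delta^2. \tag{15}$$

**Step 3: Summing.** By conditional Cauchy–Schwarz,

$$\omega e^2\le\mathbb E[\omega/\omega'\mid\mathcal F_t]\;\mathbb E[\omega'p^2X_i^2\mid\mathcal F_t].$$

By (14) and (15), $\sum_{t,i}\mathbb E[2\omega e^2]\le(1+C\delta^2)\mathcal E$. Take the Euclidean norm of (12) over $t$ and absorb its last term, which is possible for small $\delta$. This gives $\sum_t\sigma_t^2\le(1+C\delta^2)\mathcal E$.

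The martingale $U_t$ gives

$$\operatorname{Var}F=\operatorname{Var}U_0+\sum_t\mathbb E\operatorname{Var}(U_t\mid\mathcal F_{t-1}).$$

By Lemma 6(a), summand $t$ lies between $\sigma_t^2$ and $(1+C\delta^2)\sigma_t^2$. By (7) and Lemma 6(b), $\operatorname{Var}U_0\le C\delta^4\sigma_1^2$. This proves the first assertion.

Finally,

$$\mathbb E[2\omega e]-v_{t,i}=\mathbb E[2(\omega-\omega')pX_i].$$

By Cauchy–Schwarz and (15), the square of this is at most $C\delta^2\,\mathbb E[2\omega'p^2X_i^2]$. Sum using (14) and combine with (13). ∎

### 4.4 The Cost of a One-Bit Readout

The factor $2/\pi$ enters when a trajectory is reduced to one bit. A readout may treat different sweeps differently, so we bound its response to a constant field and to a varying field together.

**Lemma 8.** Let $s_1,\dots,s_G$ be independent spins with arbitrary means. Let $\rho$ be a $\pm1$-valued function of them, and put $q_t=\operatorname{Cov}(\rho,s_t)$. Then, with an absolute constant $C$,

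$$\frac1G\Big(\sum_tq_t\Big)^2+\sum_tq_t^2\le\frac4\pi+CG^{-1/4}.$$

*Proof.* By (7), $\sum_tq_t^2\le1$. Let $H=\{t:|q_t|>G^{-1/4}\}$, so that $|H|\le\sqrt G$. Put

$$\mu=\mathbb E[\rho\mid s_H],\qquad\beta=\mathbb E\mu^2,\qquad\ell^2=\sum_{t\notin H}q_t^2.$$

Applying (7) to $\mu$ gives $\sum_{t\in H}q_t^2\le\beta$.

The sum $Y=\sum_{t\notin H}q_t(s_t-\mathbb Es_t)$ is independent of $s_H$, has variance $\tau^2\le\ell^2$, and satisfies $\mathbb E[\rho Y]=\ell^2$. We use the mean central limit theorem [16]: a sum of independent centered variables $\xi_t$ with total variance $\tau^2>0$ is within Wasserstein-1 distance $\tau^{-2}\sum_t\mathbb E|\xi_t|^3$ of $\mathcal N(0,\tau^2)$.

Our summands are bounded by $2G^{-1/4}$. We can therefore couple $Y$ to a standard normal $N$, independent of $s_H$, with $\mathbb E|Y-\tau N|\le2G^{-1/4}$. This is also trivially possible when $\tau=0$.

Among $\pm1$-valued variables of mean $\mu$, the expectation of the product with $N$ is maximized by $\operatorname{sign}(N-a)$ for the appropriate $a\in[-\infty,\infty]$. The maximum is $\sqrt{2/\pi}\,e^{-a^2/2}$. The square $[-|a|,|a|]^2$ has Gaussian measure $\mu^2$ and lies in the disc of radius $\sqrt2|a|$, so $\mu^2\le1-e^{-a^2}$. Conditioning on $s_H$ and using Jensen's inequality, we obtain

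$$\mathbb E[\rho N]\le J:=\sqrt{(2/\pi)(1-\beta)}.$$

Thus $\ell^2\le\ell J+2G^{-1/4}$, which implies $\ell^2\le J^2+4G^{-1/4}$. By Cauchy–Schwarz on $H$ and its complement, $G^{-1/2}|\sum_tq_t|\le\ell+G^{-1/4}$. The quantity in the lemma is consequently at most

$$\frac4\pi(1-\beta)+\beta+CG^{-1/4}\le\frac4\pi+CG^{-1/4}.\qquad∎$$

### 4.5 Sensitivity to the Input

*Proof of Theorem 2.* Inequality (3) is part of Lemma 7. Assume now that $\delta^2G\le M$.

Keep the functions $U_t$ defined by the input $x$. Put $a_t=\nabla_xQ_{x,s^{t-1}}U_t$, where only the kernel is differentiated. By Lemma 6(c), $\mathbb E|a_t|^2\le C\delta^2\sigma_t^2$.

Let $\Lambda_j$ be the density of the output trajectory $(s^0,\dots,s^G)$ under input $x^{(j)}$, with respect to input $x$. The hidden spins are summed out of this density. Iterating Lemma 6(d) gives

$$\mathbb E(\Lambda_j-1)^2\le(1+C\delta^2\chi^2)^G-1\le C\chi^2.$$

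Take the expectation of $F-U_0=\sum_t(U_t-U_{t-1})$ under input $x^{(j)}$. Since $U_{t-1}=Q_{x,s^{t-1}}U_t$ and the law of $s^0$ is unchanged,

$$\partial_jPf(x)=\sum_t\mathbb E[\Lambda_ja_{t,j}]. \tag{16}$$

By (8), $|\nabla Pf(x)|\le C\delta\sum_t\sigma_t\le C\delta\sqrt{G\operatorname{Var}F}$. This proves (4).

To prove (5), we simplify (16). Let $D_t$ be the matrix $D$ of Lemma 6 at sweep $t$, which is a function of $s^{t-1}$, and let $\bar D_t=\mathbb ED_t$. We make four replacements.

1. Replace $\Lambda_j$ by $1$. By (8), the error has norm at most $C\chi\delta\sum_t\sigma_t$.
2. Replace $a_t$ by $\delta(K_3+K_2D_tK_1)^\top w_t$. By Lemma 6(c), the error is at most $C(\chi+\delta)\delta\sum_t\sigma_t$.
3. Replace $D_t$ by $\bar D_t$. Applying (3) to the readout $y=s^{t-1}$ and a linear function gives $\operatorname{Var}(K_2^\top s^{t-1})_k\le C$. For $t=1$ this holds by independence. Since $\operatorname{sech}^2$ is $1$-Lipschitz, each entry of $D_t$ has variance at most $C\delta^2$. By (8), the error is at most $C\delta^2\sum_t\sigma_t$.
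4. Replace $\mathbb Ew_t$ by $v_t$. By Lemma 7, the error is at most $C\delta^2\sqrt{G\mathcal E}$.

Since $\sum_t\sigma_t\le C\sqrt{G\mathcal E}$, we have shown that

$$\Big|\nabla Pf(x)-\delta\sum_t(K_3+K_2\bar D_tK_1)^\top v_t\Big|\le C(\chi+\delta)\,\delta\sqrt{G\mathcal E}. \tag{17}$$

Put $N_1=G^{-1/2}|\sum_tv_t|$ and $N_2=(\sum_t|v_t|^2)^{1/2}$, so that $N_1\le N_2$. Jensen's inequality and Lemma 8, applied given $Z_i$, give

$$N_1^2+N_2^2\le\sum_i\mathbb E\Big[X_i^2\Big(\frac1G\Big(\sum_tq_{t,i}\Big)^2+\sum_tq_{t,i}^2\Big)\Big]\le\Big(\frac4\pi+CG^{-1/4}\Big)\mathcal E.$$

Write $\bar D_t=\frac12I+(\bar D_t-\frac12I)$, where the second matrix has norm at most $\frac12$. Then

$$\begin{aligned}\Big|\sum_t(K_3+K_2\bar D_tK_1)^\top v_t\Big|&\le\sqrt G\Big(\|K_3\|N_1+\|K_1\|\|K_2\|\frac{N_1+N_2}{2}\Big)\\&\le\kappa\sqrt G\,\sqrt{\frac{N_1^2+N_2^2}{2}}\\&\le\kappa\big(\sqrt{2/\pi}+CG^{-1/4}\big)\sqrt{G\mathcal E}.\end{aligned}$$

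Combine this with (17), using $\delta\le\sqrt M\,G^{-1/4}$. ∎

### 4.6 From Blocks to Chains

Consider any chain of $M$-bounded blocks with $\delta_l\le\delta_0$ and $\delta_l^2G_l\le M$. The parameters may differ between blocks. Let $f$ be the indicator of a set of final outputs, and put $g=P_1\cdots P_Bf$. Applying (4) to the last block and (5) to the others gives $\max|\nabla g|\le C\gamma_1\cdots\gamma_{B-1}$.

At each point of $[-1,1]^n$, the gradient of the multilinear extension of $g$ is an average of values of $\nabla g$. The cube has diameter $2\sqrt n$. Therefore

$$\Delta\le C\sqrt n\,\gamma_1\cdots\gamma_{B-1}. \tag{18}$$

*Proof of Theorem 1(a) and (c).* For (a), apply Theorem 2 with $M$ enlarged to exceed $\pi/(2\kappa^2)$. Since $\delta G^{1/4}\le C\sqrt\delta$, every block has

$$\gamma\le\sqrt{G/G_c}+C\chi_0+C\sqrt\delta. \tag{19}$$

This is at most $(1+\sqrt\alpha)/2$ when $\chi_0$ and $\delta$ are small. For (c), the bound $\chi\le M$ gives $\gamma\le C\delta\sqrt G$, which is at most $\frac12$ when $c$ is small. Both parts now follow from (18). ∎

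## 5 Constructions

All blocks in this section use majority readouts with $G$ odd. Let $m_G(\theta)$ be the mean of the majority of $G$ independent spins in field $\theta$. A spin is pivotal exactly when the others tie, so

$$m_G'(\theta)=G\,2^{1-G}\binom{G-1}{(G-1)/2}\operatorname{sech}^{G+1}\theta. \tag{20}$$

By Stirling's formula, $m_G'(0)\sim\sqrt{2G/\pi}$.

Put $T(u)=\operatorname{erf}(\sqrt\pi\,u/2)$, so that $T'(u)=e^{-\pi u^2/4}$. For $G=G_\alpha$ and $\delta\to0$, equation (20) shows that

$$m_G(\delta\kappa u)\to T(\sqrt\alpha\,u), \tag{21}$$

with derivatives converging uniformly on compact sets. The functions are increasing with limits $\pm1$, so (21) holds uniformly on $\mathbb R$.

### 5.1 Computation Above the Threshold

We represent each wire by a group of $R$ spins, and write a bar for a group average. Let $\Pi$ be the $R\times R$ matrix with all entries $1/R$. Given a matrix $W$ with $\|W\|\le1$ and a vector $d$, define a block by

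$$K_1=k_1W\otimes\Pi,\quad K_2=k_2I\otimes\Pi,\quad K_3=k_3W\otimes\Pi,\quad b_1=k_1d\otimes\mathbf 1,\quad b_2=k_3d\otimes\mathbf 1.$$

It has $\|K_i\|\le k_i$ and leverage at most $M/\sqrt R$. Put

$$u=W\bar x+d,\qquad z(u)=k_2\tanh(k_1u)+k_3u,\qquad\Psi(u)=T\big(\sqrt\alpha\,z(u)/\kappa\big).$$

**Lemma 9.** For each $\zeta>0$ there are $\delta_0,c>0$, independent of $W,d,R$ and the input, such that for $\delta\le\delta_0$, $G=G_\alpha$, and every output group $a$,

$$\mathbb P\big(|\bar y_a-\Psi(u_a)|>\zeta\big)\le(2G+2)e^{-cR}.$$

*Proof.* Given the past, the hidden spins of group $a$ are independent with mean $\tanh(k_1u_a+\delta k_2\bar s_a^{t-1})$. This is within $\delta M$ of $\tanh(k_1u_a)$.

Fix $\zeta'>0$. By Hoeffding's inequality, outside an event of probability $2Ge^{-R\zeta'^2/2}$, the output field of the group lies between $\delta(z(u_a)-\zeta'')$ and $\delta(z(u_a)+\zeta'')$ at every sweep. Here $\zeta''=M(\zeta'+\delta M)$.

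Generate the output spins from independent uniform variables. Use the same variables to generate two arrays of independent spins in these two constant fields. Outside the exceptional event, the true spins lie between the two arrays. Majority is monotone, so $\bar y_a$ lies between two averages of $R$ independent spins, with means $m_G(\delta(z(u_a)\pm\zeta''))$.

By (21), both means are within $\zeta/2$ of $\Psi(u_a)$ if $\zeta'$ and $\delta$ are small. Hoeffding's inequality finishes the proof. ∎

*Proof of Theorem 1(b).* The function $\Psi$ is odd, increasing, bounded by $1$, and strictly concave on $(0,\infty)$. Its slope at zero is $\sqrt\alpha>1$. It therefore has a unique positive fixed point $m_*$, and its iterates converge to $m_*$ uniformly on $[m_*/4,\infty)$.

Choose $r$ so that the $r$-th iterate is within $m_*/8$ of $m_*$ on this interval. Since $\Psi$ is Lipschitz, we can choose $\zeta$ so that errors of size $\zeta$ at each of $r$ iterations add at most another $m_*/8$.

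Say that a group *represents* $v\in\{\pm1\}$ if its average is within $m_*/4$ of $m_*v$, with $+1$ meaning true. Call the block with $W=I$ and $d=0$ a *restoring block*. The chain begins with $r$ restoring blocks. For each circuit layer, it then has one block with

$$u=\tfrac12(m_*-\bar x_a-\bar x_b)\ \text{ for a NAND gate},\qquad u=\tfrac12\bar x_a\ \text{ for a copy gate},$$

followed by $r-1$ restoring blocks. The absolute row and column sums of $W$ are at most $1$, so $\|W\|\le1$.

Suppose that every group in the chain has error at most $\zeta$ in Lemma 9. After the first $r$ blocks, the groups represent the input bits. Whenever the inputs of a gate are represented, its value $u$ has the correct sign and $|u|\ge m_*/4$. Its output is then represented $r$ blocks later. By induction, the final group averages have the correct signs.

There are $r(L+1)$ blocks and $rS$ output groups. The failure probability is at most $rS(2G+2)e^{-cR}$, which is at most $\eta$ for the stated $R$. ∎

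### 5.2 Depth Below the Threshold

*Proof of Proposition 3.* For small $\chi_0$ and $\delta$, equation (19) bounds every $\gamma$ by a constant smaller than $\alpha^{1/(2+2\varepsilon)}$. The second limit follows from (18).

For the first, use restoring blocks with one group of $R=n$ spins, $k_1=k_2=0$, and $k_3=\kappa$. Their leverage is $\kappa/\sqrt n$. Given the input, the outputs are independent with mean $\Psi_\delta(\bar x)$, where $\Psi_\delta(u)=m_G(\delta\kappa u)$.

Choose numbers

$$\alpha^{1/(2-2\varepsilon)}<\gamma_-<\sqrt\alpha<\gamma_+<1.$$

By (20) and (21), there is $u_0\in(0,1]$ such that, for small $\delta$, the map $\Psi_\delta$ is $\gamma_+$-Lipschitz and satisfies $\Psi_\delta(u)\ge\gamma_-\min(u,u_0)$ for $u\ge0$. Its $B$-th iterate at $1$ is thus at least $u_0\gamma_-^B$.

Each block adds a sampling error of $L^2$ norm at most $n^{-1/2}$ to the group average. On the input $\mathbf 1$, the final average is therefore within $n^{-1/2}/(1-\gamma_+)$ of this iterate in $L^2$. Since $\sqrt n\,\gamma_-^B\to\infty$, it is positive with probability tending to one. By symmetry, it is negative with probability tending to one on the input $-\mathbf 1$. ∎

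### 5.3 Why Leverage Matters

A change in the average of a binary input consists of full flips of some of its bits. When the leverage is large, these flips probe the nonlinearity over a wide interval. The resulting response can exceed the Lipschitz constant of the mean map.

*Proof of Proposition 4.* Take $R=n$ and

$$K_3=\kappa(2\Pi-I),\qquad b_2=0.343\,\kappa\,\mathbf 1.$$

The matrix $2\Pi-I$ is orthogonal, so the gain is $\kappa$. By (20), the mean response has Lipschitz constant at most $\delta\kappa\,m_G'(0)$. This tends to $\sqrt\alpha<1$ as $\delta\to0$.

Given $x$, the outputs are independent with means $m_G(\delta\kappa(2\bar x-x_i+0.343))$. Choose $\alpha<1$ close enough to $1$, and then $\delta$ small. By (21), for every binary $x$ the value $\mathbb E[\bar y\mid x]$ is within $0.001$ of $\Phi(\bar x)$, where

$$\Phi(m)=\frac{1+m}{2}\,T(2m-0.657)+\frac{1-m}{2}\,T(2m+1.343).$$

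For $m\in[0.33,1]$, the number $u=2m-0.657$ is positive. The inequality $\operatorname{erfc}v\le e^{-v^2}$ for $v\ge0$ gives $1-T(u)\le T'(u)$. Hence

$$\Phi'(m)\ge T'(u)-\tfrac12(1-T(u))>0.$$

Evaluating the error function gives

$$\Phi(0.33)>0.3329,\qquad\Phi(0.45)<0.4472,\qquad\Phi(0.60)>0.6027.$$

Thus, if $\bar x$ lies in $[0.33,0.45]$ or in $[0.60,1]$, then $\bar y$ lies in the same interval unless it deviates from its conditional mean by more than $0.001$. By Hoeffding's inequality, this has probability at most $2e^{-cn}$. Choose one input with its average in each interval, and take a union bound over the blocks. ∎

## 6 Can Hardware Avoid the Threshold?

Under the hypotheses of Theorem 1(a), training, graph topology, and the choice of one-bit readout cannot lower the threshold at a given gain. Making the couplings non-reciprocal cannot lower it either. Section 4 uses only the norm of the feedback matrix $K_2^\top$ in (2), so the proof holds with any matrix of norm at most $M$ in its place.

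Changing the update rule can lower it. Metropolis updates are known to give smaller asymptotic variance than heat-bath updates for a binary spin [17]. In a weak field, the difference changes the order of the sweep count.

**Proposition 10.** Let $k_1=k_2=0$ and $k_3=\kappa$. Start the output spins uniformly at random. At each sweep, flip a spin $s$ in field $\theta$ with probability $\min(1,e^{-2s\theta})$. If $G$ is odd and $(G+1)\delta\kappa>1$, then the conclusion of Theorem 1(b) holds for this $G$, with $C$ depending on $(G+1)\delta\kappa$.

*Proof.* Let $\theta\ge0$. A negative spin always flips, so the majority is negative only for the trajectory $-,+,-,\dots,+,-$. This requires $s^0=+1$ and $(G+1)/2$ flips against the field. Its probability is $\frac12e^{-(G+1)\theta}$. By symmetry, the mean output of a group is

$$\Psi(u)=\operatorname{sign}(u)\big(1-e^{-(G+1)\delta\kappa|u|}\big).$$

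This function has all the properties of $\Psi$ used in Section 5.1. The outputs are independent given the input, so Hoeffding's inequality replaces Lemma 9. The rest of that proof is unchanged. ∎

Both update rules preserve the same Boltzmann distribution. For $\delta=0.05$ and $\kappa=1$, the formula for $G_c$ gives about $628$ sweeps, whereas Proposition 10 needs $21$.

## 7 Conclusion

For weakly coupled blocks with bounded norms and small leverage, unlimited depth costs asymptotically $\pi/(2\delta^2\kappa^2)$ Gibbs sweeps per block. No amount of width compensates for fewer sweeps. Above this value, the sweep count need not grow with the size of the computation.

The positive result recompiles a computation with redundancy, and does not run trained weights unchanged. The negative result constrains the product $\delta\kappa\sqrt G$, so it is weak for blocks of large gain. We do not claim that it explains the particular accuracy transitions measured in [1].

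Two questions remain open. For unrestricted leverage, Theorem 1(c) and Proposition 4 place the threshold for retaining information between $c/\delta^2$ and a fixed fraction of $G_c$, and its exact value is unknown. We also do not know how much of the Metropolis improvement survives in trained blocks with fluctuating hidden layers.

## References

[1] A. G. Moore et al. Scaling up thermodynamic AI models. arXiv:2607.00170, 2026.

[2] A. G. Moore. Correspondence between Ising machines and neural networks. arXiv:2511.00746, 2025.

[3] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.

[4] W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory* 45, 1999.

[5] W. Evans and L. Schulman. On the maximum tolerable noise of $k$-input gates for reliable computation by formulas. *IEEE Trans. Inform. Theory* 49, 2003.

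[6] A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inform. Theory* 66, 2020.

[7] W. Maass and E. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation* 11, 1999.

[8] C. Zhou, Q. Zhuang, M. Mattina and P. Whatmough. Information contraction in noisy binary neural networks and its implications. arXiv:2101.11750, 2021.

[9] S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

[10] M. Dyer, L. A. Goldberg and M. Jerrum. Matrix norms and rapid mixing for spin systems. *Ann. Appl. Probab.* 19, 2009.

[11] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 2022.

[12] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

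[13] D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

[14] N. Privault. Stochastic analysis of Bernoulli processes. *Probab. Surveys* 5, 2008.

[15] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37, 2007.

[16] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 2010.

[17] P. Peskun. Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60, 1973.
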